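\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Od}{\Omega_{\mathrm{d}}}
\newcommand{\Odual}{\Omega_{\mathrm{dual}}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\nr}[1]{\|#1\|_{\cR}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ridom}{ri\,dom}

\begin{document}
\title{Inexact Distributed Optimization With Composite Terms and Coupling Constraints: Convergence Analysis From One Inequality}
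\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Ran, Li, Zheng, Li and Tang for their fully distributed optimization algorithm (FDOA), which solves nonsmooth convex problems with edge, local and network-wide constraints. Each iteration is written as a single inclusion, and monotonicity yields one inequality between any two inexact iterations. Comparing an iteration with a saddle point gives quasi-Fej\'er monotonicity. Comparing it with an exact iteration from a cluster point gives convergence. Comparing it with the next iteration gives the $o(1/k)$ rates. The proof covers the whole range of step-sizes and tolerances in the original theorem, and it quotes only textbook convex analysis. It also provides an error constant that depends on the primal step-sizes alone. A short supplement extends the rates to polynomially decaying tolerances.
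\end{abstract}

\section{Introduction}

Consider agents $\mathcal V=\{1,\dots,m\}$ that communicate over an undirected graph $\mathcal G=(\mathcal V,\cE)$ and jointly solve
\begin{subequations}\label{P}
\begin{align}
\operatorname*{minimize}_{x_1,\dots,x_m}\quad&\sum_{i=1}^m\big(f_i(x_i)+g_i(R_ix_i)\big)\label{Pa}\\
\text{subject to}\quad&B_{ij}x_i+B_{ji}x_j=b_{(i,j)},\quad (i,j)\in\cE,\label{Pb}\\
&h_i(x_i)\le0,\quad i\in\mathcal V,\label{Pc}\\
&\sum_{i=1}^m(A_ix_i-a_i)=0,\quad\sum_{i=1}^mC_i(x_i)\le0.\label{Pd}
\end{align}
\end{subequations}
Agent $i$ owns $x_i\in\R^{n_i}$, the costs $f_i,g_i$, and the constraint functions $h_i:\R^{n_i}\to\R^{p_i}$ and $C_i:\R^{n_i}\to\R^c$, none of which need be smooth. The matrices $R_i,B_{ij},A_i$ and the vectors $b_{(i,j)}$ and $a_i\in\R^q$ are given. Ran \emph{et al.} \cite{Ran} proposed FDOA for this problem. Their main result \cite[Theorem 1]{Ran} states that FDOA converges with locally chosen step-sizes and summable subproblem errors, and that its squared successive differences and optimality residuals are $o(1/k)$ when the errors decay geometrically.

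Several earlier methods are closely related. The treatment of composite terms and edge constraints goes back to TriPD of Latafat, Freris and Patrinos \cite{Latafat}, who proved Fej\'er monotonicity for exact iterations. The local subproblem is that of Rockafellar's proximal method of multipliers \cite{Rock76}. Gong and Zhang \cite{Gong} decentralized that method and obtained an $o(1/k)$ rate under geometric errors. The analyses in \cite{Ran,Gong} follow the prediction-correction pattern surveyed by He \cite{He}. In particular, \cite{Ran} builds a variational inequality for the iterates, expands one quadratic estimate for the distance to a solution and another for the successive differences, and passes to the limit in the variational inequality.

A second line of work uses nonexpansive and Fej\'er maps. For exact iterations it is classical to apply one inequality both at a solution and at consecutive iterates \cite{BL,DY}; see \cite{XZ} for a recent primal-dual instance. Summable errors are treated in \cite{Comb,Svaiter}, and rates under errors in \cite{LFP,DY}. To use these results for FDOA, one must prove that its exact iteration is averaged, convert the subgradient error into a displacement, and then rely on separate perturbation arguments for convergence and for the rate.

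This paper instead keeps the subgradient error inside the two-point inequality. The contributions are threefold:
\begin{enumerate}
\item One estimate (Lemma \ref{LemKey}) compares any two inexact iterations. The error enters it additively, with the explicit constant $\kappa=2\max_i\sqrt{\alpha_i}$, where $\alpha_i$ are the primal step-sizes.
\item All of \cite[Theorem 1]{Ran} follows from three substitutions into this estimate. No lemma of \cite{Ran} and no convergence theorem is quoted. The existence of a saddle point, which \cite{Ran} leaves implicit, is also proved.
\item The rates are extended to tolerances $O(k^{-p})$ with $p>1$ (Proposition \ref{PropPoly}). The main proof does not depend on this supplement.
\end{enumerate}

\emph{Notations}: The symbols follow \cite{Ran} where possible. Each edge is counted once, $\cN_i$ is the set of neighbors of $i$, and $\col$ stacks vectors. For $A\succ0$, put $\langle v,v'\rangle_A=\langle v,Av'\rangle$ and $\|v\|_A^2=\langle v,v\rangle_A$. The indicator of a set $D$ is $\cI_D$, and the projection onto it is $\mathcal P_D$. A proper closed convex function $\varphi$ has conjugate $\varphi^\star$, and $\ridom\varphi$ is the relative interior of its domain. Its proximal map is characterized by
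\begin{equation}\label{prox}
\bar v=\prox_\varphi^{A^{-1}}(v)\iff A^{-1}(v-\bar v)\in\partial\varphi(\bar v).
\end{equation}

\emph{Organization}: Section \ref{SecProb} recalls the first-order condition and the algorithm. Section \ref{SecConv} states the estimate and the theorem. Section \ref{SecDisc} compares proofs and treats slower tolerances, and Section \ref{SecConc} concludes. The proofs are in the appendices.

\section{Problem Development and Algorithm Description}\label{SecProb}

\begin{assumption}\label{Ass}
(i) $\mathcal G$ is connected. (ii) Each $f_i$ and $g_i$ is proper, closed and convex, and the components of $h_i$ and $C_i$ are convex. (iii) Problem \eqref{P} has a solution. (iv) Some feasible point satisfies all inequality constraints strictly and has $x_i\in\ridom f_i$ and $R_ix_i\in\ridom g_i$ for all $i$.
\end{assumption}

\begin{remark}
In \cite{Ran} the $f_i$ are declared real-valued. The condition $x_i\in\ridom f_i$ is then automatic, and Assumption \ref{Ass} is exactly the assumption made there.
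\end{remark}

Put $f(x)=\sum_if_i(x_i)$, $h(x)=\col\{h_i(x_i)\}_i$, $\cC_i(x_i)=\col\{A_ix_i-a_i,C_i(x_i)\}$ and $\cC(x)=\col\{\cC_i(x_i)\}_i$. The multiplier $u$ of $h$ ranges over $\Theta=\prod_i\R_+^{p_i}$. The multiplier $s$ of $\cC$ ranges over $\Od=(\Odual)^m$, where $\Odual=\R^q\times\R_+^c$. With $E_{ij}=I$ for $i<j$ and $E_{ij}=-I$ for $i>j$, define
\[
\tilde\Pi x=(B_{ij}x_i,B_{ji}x_j)_{(i,j)\in\cE},\qquad
\bar\Pi s=(E_{ij}s_i,E_{ji}s_j)_{(i,j)\in\cE}.
\]
In the respective target spaces, let $\tilde D$ be the affine set on which the two entries of each edge add up to $b_{(i,j)}$, and let $\bar D$ be the subspace on which they add up to $0$.

The algorithm treats the composite terms and the edge constraints alike, so we merge them:
\[
Lx=\col\{R_1x_1,\dots,R_mx_m,\tilde\Pi x\},\qquad
G(v_1,\dots,v_m,v_\cE)=\sum_ig_i(v_i)+\cI_{\tilde D}(v_\cE).
\]
Thus \eqref{Pa}--\eqref{Pb} amount to minimizing $f(x)+G(Lx)$. The multipliers $w$ and $\lambda$ of \cite{Ran} are merged accordingly into $y=\col\{w,\lambda\}$.

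\subsection{Local First-order Condition}

Let $\ell(x,u,s)=f(x)+\langle u,h(x)\rangle+\langle s,\cC(x)\rangle$ and $\psi=\col\{x,y,u,s,z\}$. For $u\in\Theta$ and $s\in\Od$, the function $\ell$ is convex in $x$, and we set
\begin{equation}\label{Tdef}
\cT\psi=\begin{pmatrix}
\partial_x\ell(x,u,s)+L\T y\\
\partial G^\star(y)-Lx\\
\partial\cI_\Theta(u)-h(x)\\
\partial\cI_{\Od}(s)-\cC(x)+\bar\Pi\T z\\
\partial\cI_{\bar D}^\star(z)-\bar\Pi s
\end{pmatrix}.
\end{equation}
Otherwise $\cT\psi=\emptyset$. By the sum rule, $\partial_x\ell=\partial f+(\partial h)\T u+(\partial\cC)\T s$, so $\cT$ is the operator of \cite{Ran}. Put $\cS=\{\psi:0\in\cT\psi\}$. This is the saddle-point set of the Lagrangian used there,
\[
\ell(x,u,s)+\langle Lx,y\rangle-\langle\bar\Pi s,z\rangle+\cI_{\bar D}^\star(z)-G^\star(y)-\cI_\Theta(u)-\cI_{\Od}(s),
\]
which is minimized over $(x,z)$ and maximized over $(y,u,s)$. Indeed, both optimizations separate into blocks, and the rows of $0\in\cT\psi$ are the optimality conditions of these blocks.

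\begin{lemma}\label{LemT}
Under Assumption \ref{Ass}, $\cT$ is monotone, $\cS$ is nonempty, and the $x$-block of every point of $\cS$ solves \eqref{P}.
\end{lemma}
\begin{proof}
See Appendix \ref{AppT}.
\end{proof}

\subsection{Distributed Algorithm}

Agent $i$ has positive parameters $\alpha_i,\beta_i,\gamma_i,\delta_i,\eta_i$, and edge $(i,j)$ has $\chi_{(i,j)}>0$. The diagonal matrices $\Psi,\Sigma,\Lambda,\Upsilon,\Phi$ multiply $x_i$ by $\alpha_i$, $u_i$ by $\delta_i$, $u_i$ by $\gamma_i$, $s_i$ by $\eta_i$, and $z_{(i,j)}$ by $\chi_{(i,j)}$, respectively. The diagonal matrix $\Gamma$ multiplies $w_i$ by $\beta_i$ and $\lambda_{(i,j)}$ by $\chi_{(i,j)}$. Written for all agents at once, and started from any $\psi_0$, FDOA \cite[Algorithm 1]{Ran} is
\begin{subequations}\label{Alg}
\begin{align}
&\tilde y_k=\prox_{G^\star}^{\Gamma^{-1}}(y_k+\Gamma Lx_k),\qquad
z_{k+1}=\prox_{\cI_{\bar D}^\star}^{\Phi^{-1}}(z_k+\Phi\bar\Pi s_k),\label{Alga}\\
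&\hat x_k=x_k-\Psi L\T\tilde y_k,\qquad
\hat s_k=s_k-\Upsilon\bar\Pi\T(2z_{k+1}-z_k),\label{Algb}\\
&\text{find $x_{k+1}$ and $\zeta_k\in\partial F_k(x_{k+1})$ with $\|\zeta_{i,k}\|\le\varepsilon_{i,k}$ for all $i$,}\label{Algc}\\
&\tilde u_k=\mathcal P_\Theta(u_k+\Sigma h(x_{k+1})),\qquad
s_{k+1}=\mathcal P_{\Od}(\hat s_k+\Upsilon\cC(x_{k+1})),\label{Algd}\\
&y_{k+1}=\tilde y_k+\Gamma L(x_{k+1}-x_k),\qquad
u_{k+1}=u_k+\Lambda(\tilde u_k-u_k),\label{Alge}
\end{align}
\end{subequations}
where
\begin{equation}\label{Fdef}
F_k(x)=f(x)+\tfrac12\|x-\hat x_k\|_{\Psi^{-1}}^2
+\tfrac12\|\mathcal P_\Theta(u_k+\Sigma h(x))\|_{\Sigma^{-1}}^2
+\tfrac12\|\mathcal P_{\Od}(\hat s_k+\Upsilon\cC(x))\|_{\Upsilon^{-1}}^2.
\end{equation}
The function $F_k$ separates over the agents. Its last two terms are weighted sums of squared affine functions and squared positive parts of convex functions. Hence $F_k$ is proper, closed and strongly convex, and \eqref{Algc} can always be met with $\zeta_k=0$. The optimality residual is measured at the predictor
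\[
\tilde\psi_k=\col\{x_{k+1},\tilde y_k,\tilde u_k,s_{k+1},z_{k+1}\}.
\]

\begin{remark}
Moreau's identity turns \eqref{Alga} into the local formulas listed in \cite{Ran}:
\begin{align*}
\tilde w_{i,k}&=w_{i,k}+\beta_iR_ix_{i,k}-\beta_i\prox_{\beta_i^{-1}g_i}(\beta_i^{-1}w_{i,k}+R_ix_{i,k}),\\
\tilde\lambda_{(i,j),i,k}&=\tfrac12(\lambda_{(i,j),i,k}+\lambda_{(i,j),j,k})+\tfrac12\chi_{(i,j)}(B_{ij}x_{i,k}+B_{ji}x_{j,k}-b_{(i,j)}),\\
z_{(i,j),i,k+1}&=\tfrac12(z_{(i,j),i,k}+z_{(i,j),j,k})+\tfrac12\chi_{(i,j)}(E_{ij}s_{i,k}+E_{ji}s_{j,k}).
\end{align*}
\end{remark}

\section{Convergence Analysis}\label{SecConv}

Since $E_{ij}\T E_{ij}=I$, the step-size conditions of \cite{Ran} read
\begin{equation}\label{steps}
\alpha_i\Big(\beta_i\|R_i\|^2+\sum_{j\in\cN_i}\chi_{(i,j)}\|B_{ij}\|^2\Big)<1,\qquad
\eta_i\sum_{j\in\cN_i}\chi_{(i,j)}<1,\qquad 0<\gamma_i<2.
\end{equation}
Given \eqref{steps}, fix $\sigma\in(0,1)$ such that, for every $i$, the first two left-hand sides are at most $\sigma^2$ and $2-2/\gamma_i\le\sigma$. Put $\kappa=2\max_i\sqrt{\alpha_i}$.

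We use the symmetric map $\cR$ of \cite{Ran} and one further linear map $\cJ$:
\begin{align*}
\cR\psi&=\col\{\Psi^{-1}x,\ \Gamma^{-1}y,\ (\Sigma\Lambda)^{-1}u,\ \Upsilon^{-1}s+\bar\Pi\T z,\ \Phi^{-1}z+\bar\Pi s\},\\
\cJ\psi&=\col\{0,\ \Gamma Lx,\ (I-\Lambda^{-1})u,\ 0,\ 0\}.
\end{align*}
Write $\tilde\zeta=\col\{\zeta,0,0,0,0\}$. Call a triple $(\psi,\psi^+,\zeta)$ a \emph{step} if
\begin{equation}\label{step}
\cR(\psi-\psi^+)+\tilde\zeta\in\cT\big(\psi^++\cJ(\psi-\psi^+)\big).
\end{equation}
In particular, $(\psi,\psi,0)$ is a step if and only if $\psi\in\cS$.

\begin{lemma}\label{LemStep}
Under Assumption \ref{Ass}, every iteration $(\psi_k,\psi_{k+1},\zeta_k)$ of \eqref{Alg} is a step, and $\tilde\psi_k=\psi_{k+1}+\cJ(\psi_k-\psi_{k+1})$. Consequently, every $\psi$ is the start of a step $(\psi,\psi^+,0)$.
\end{lemma}
\begin{proof}
See Appendix \ref{AppStep}.
\end{proof}

The error $\tilde\zeta$ lies in the $x$-block, where $\cJ$ vanishes. This orthogonality gives the following estimate its simple form.

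\begin{lemma}\label{LemKey}
Under Assumption \ref{Ass} and \eqref{steps}, $\cR$ is positive definite. For any two steps $(\psi,\psi^+,\zeta)$ and $(\phi,\phi^+,\zeta')$, the differences $\Delta=\psi-\phi$ and $\Delta^+=\psi^+-\phi^+$ satisfy
\begin{equation}\label{key}
\sqrt{\nr{\Delta^+}^2+(1-\sigma)\nr{\Delta-\Delta^+}^2}\ \le\ \nr{\Delta}+\kappa\|\zeta-\zeta'\|.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{AppKey}.
\end{proof}

\begin{theorem}[{\cite[Theorem 1]{Ran}}, with explicit $\kappa$]\label{Main}
Let Assumption \ref{Ass} and \eqref{steps} hold, and let $\sum_k\varepsilon_{i,k}<\infty$ for every $i$. The iterates of \eqref{Alg} have the following properties.

(i) For every $\psi^*\in\cS$ and $k\ge0$,
\begin{equation}\label{fejer}
\nr{\psi_{k+1}-\psi^*}\le\nr{\psi_k-\psi^*}+\kappa\|\zeta_k\|.
\end{equation}
The sequence $\{\psi_k\}$ converges to some $\psi_\infty\in\cS$, whose block $x_\infty$ solves \eqref{P}.

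(ii) Suppose that $\varepsilon_{i,k}=O(\rho_i^k)$ with $0<\rho_i<1$, and put $\rho_{\max}=\max_i\rho_i$. Then, for every $\xi>0$,
\[
\nr{\psi_k-\psi_{k+1}}^2+\frac{\xi\rho_{\max}^k}{1-\rho_{\max}}=o(1/k),\qquad
\dist^2(0,\cT\tilde\psi_k)=o(1/k).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{AppMain}.
\end{proof}

\begin{remark}
The residual bound is written in \cite{Ran} as $o(1/k)+O(\rho_{\max}^k)$, which is the same statement. The constant $\kappa$ obtained there becomes unbounded as some $\gamma_i$ tends to $2$. The present one does not depend on the margins in \eqref{steps}.
\end{remark}

\section{Discussions}\label{SecDisc}

\emph{1) Discussions on the original proof}: To our knowledge, \cite{Ran} contains the only previous proof of Theorem \ref{Main}. The table shows what replaces each of its parts. Neither maximality of $\cT$ nor closedness of its graph is used here.

\begin{center}
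\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.48\linewidth}p{0.44\linewidth}}
\hline
In \cite{Ran} & Here\\
\hline
An auxiliary max-min problem for the subproblem & The scalar chain rule\\
A variational inequality with four auxiliary maps & The inclusion \eqref{step}\\
Prediction and correction matrices, a second weighted norm, and Schur complements & One norm and the scalar $\sigma$\\
Separate estimates for distances and successive differences, each with its own error bound & The inequality \eqref{key}\\
A limit in the variational inequality, and quoted quasi-Fej\'er lemmas & The inequality \eqref{key} again\\
\hline
\end{tabular}
\end{center}

\emph{2) Discussions on averaged operators}: For $\zeta=\zeta'=0$, inequality \eqref{key} is the usual characterization of an averaged map \cite[Proposition 3]{DY}. Its error-free case with $\phi=\phi^+\in\cS$ is the analogue of \cite[Theorem II.5]{Latafat}. A proof through inexact Krasnosel'skii--Mann theory would still need Lemmas \ref{LemT} and \ref{LemStep}, the error-free case of Lemma \ref{LemKey}, and a bound on the displacement caused by $\zeta_k$. It would then rest on a quasi-Fej\'er convergence theorem and on a rate theorem such as \cite[Theorem 1]{DY}, whose proof makes two further quadratic expansions. Here the error adds one inner product to the proof of Lemma \ref{LemKey}, and Appendix \ref{AppMain} does the rest. That appendix uses two classical devices: adding the tail of the error series to obtain a monotone sequence (cf.\ \cite{Comb,Ran}), and Olivier's observation that a nonincreasing summable sequence is $o(1/k)$ (cf.\ \cite[Lemma 3]{DY}).

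\emph{3) Discussions on slower tolerances}: The experiments in \cite{Ran} include $\varepsilon_{i,k}=k^{-2}$ and $k^{-1.5}$, for which Theorem \ref{Main} gives no rate. The next result covers $O(k^{-p})$ for every $p>1$. Its error condition, and the completion of the square in its proof, are adapted from Davis and Yin \cite[Theorem 1, Part 5]{DY}.

\begin{proposition}\label{PropPoly}
Under the hypotheses of Theorem \ref{Main}(i), suppose that $\sum_kk\varepsilon_{i,k}^2<\infty$ for every $i$. Then $\nr{\psi_k-\psi_{k+1}}^2$ and $\dist^2(0,\cT\tilde\psi_k)$ are $o(1/k)$.
\end{proposition}
\begin{proof}
See Appendix \ref{AppPoly}.
\end{proof}

\section{Conclusion}\label{SecConc}

The quasi-Fej\'er property, the convergence and the $o(1/k)$ rates of FDOA all follow from one comparison between two inexact steps. That comparison uses the monotonicity of $\cT$, the bound $2\langle\cR\psi,\cJ\psi\rangle\le\sigma\nr{\psi}^2$, and the orthogonality of the errors to the range of $\cJ$.

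\appendices

\section{Proof of Lemma \ref{LemT}}\label{AppT}

We use the Kuhn--Tucker theorem \cite[Corollary 28.3.1]{Rock70} in the following form. Let a proper convex function be minimized subject to finitely many affine equalities and real-valued convex inequalities. Suppose that the optimal value is finite, and that some feasible point in the relative interior of the objective's domain satisfies the inequalities strictly. Then a point is optimal if and only if it satisfies the Karush--Kuhn--Tucker (KKT) conditions with some multipliers.

\begin{proof}
\emph{Monotonicity.} Let $u,u'\in\Theta$ and $s,s'\in\Od$, and take $\mu\in\partial_x\ell(x,u,s)$ and $\mu'\in\partial_x\ell(x',u',s')$. Adding the two subgradient inequalities gives
\[
\langle\mu-\mu',x-x'\rangle\ge\langle u-u',h(x)-h(x')\rangle+\langle s-s',\cC(x)-\cC(x')\rangle.
\]
Thus the terms $\partial_x\ell$, $-h$ and $-\cC$ of \eqref{Tdef} together form a monotone operator. The other terms are subdifferentials and a skew-symmetric linear map, so $\cT$ is monotone.

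\emph{Zeros.} Since $\cI_{\bar D}^\star=\cI_{\bar D^\perp}$, the last row of $0\in\cT\psi$ says that $z\in\bar D^\perp$ and $\bar\Pi s\in\bar D$. By connectivity, $\bar\Pi s\in\bar D$ holds exactly when all $s_i$ equal a common $s_g$. Taking orthogonal complements shows that $\bar\Pi\T(\bar D^\perp)$ consists of all vectors whose $m$ blocks sum to zero. Hence, as $z$ ranges over $\bar D^\perp$, the vector $\cC(x)-\bar\Pi\T z$ ranges over all vectors with block sum $\sum_i\cC_i(x_i)$.

The fourth row asks that each block of this vector lie in the convex cone $\partial\cI_{\Odual}(s_g)$. Some $z\in\bar D^\perp$ achieves this if and only if the block sum lies in that cone: add the blocks for one direction, and take equal blocks for the other. Since $\partial G^\star=(\partial G)^{-1}$, a point $(x,y,u,s)$ therefore extends to a point of $\cS$ if and only if $s=1_m\otimes s_g$ and
\[
0\in\partial_x\ell(x,u,s)+L\T y,\quad y\in\partial G(Lx),\quad
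h(x)\in\partial\cI_\Theta(u),\quad\sum_i\cC_i(x_i)\in\partial\cI_{\Odual}(s_g).
\]
These are the KKT conditions for minimizing $f(x)+G(v)$ subject to $Lx=v$, \eqref{Pc} and \eqref{Pd}, which is problem \eqref{P}. The affine set $\tilde D$ is its own relative interior, so Assumption \ref{Ass} supplies the hypotheses of the Kuhn--Tucker theorem. Both claims about $\cS$ follow.
\end{proof}

\section{Proof of Lemma \ref{LemStep}}\label{AppStep}

\begin{proof}
We first compute $\partial F_k(x_{k+1})$; the resulting formula is standard in the proximal method of multipliers \cite{Rock76,Gong}. Each scalar summand in the last two terms of \eqref{Fdef} has the form $\varphi(\omega(x))$. Here $\omega$ is a component of $h$ or $\cC$, and $\varphi(t)=P(v+\theta t)^2/(2\theta)$, where $v\in\R$, $\theta>0$, and $P$ is the identity or the positive part. The derivative is $\varphi'(t)=P(v+\theta t)$. At $t=\omega(x_{k+1})$, it equals the corresponding entry of $\tilde u_k$ or $s_{k+1}$, by \eqref{Algd}.

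The real-valued convex function $\omega$ has finite one-sided directional derivatives. By the chain rule along rays, the convex functions
\[
F_k\qquad\text{and}\qquad\ell(\cdot,\tilde u_k,s_{k+1})+\tfrac12\|\cdot-\hat x_k\|_{\Psi^{-1}}^2
\]
have the same directional derivatives at $x_{k+1}$. They therefore have the same subgradients there \cite[Theorem 23.2]{Rock70}. With \eqref{Algb} and \eqref{Algc}, this gives the first line below.

The other four lines are \eqref{prox} applied to \eqref{Alga} and \eqref{Algd}. The projections in \eqref{Algd} act coordinatewise, so they are proximal maps in every diagonal metric.
\begin{align*}
\Psi^{-1}(x_k-x_{k+1})+\zeta_k&\in\partial_x\ell(x_{k+1},\tilde u_k,s_{k+1})+L\T\tilde y_k,\\
\Gamma^{-1}(y_k-\tilde y_k)+L(x_k-x_{k+1})&\in\partial G^\star(\tilde y_k)-Lx_{k+1},\\
\Sigma^{-1}(u_k-\tilde u_k)&\in\partial\cI_\Theta(\tilde u_k)-h(x_{k+1}),\\
\Upsilon^{-1}(s_k-s_{k+1})+\bar\Pi\T(z_k-z_{k+1})&\in\partial\cI_{\Od}(s_{k+1})-\cC(x_{k+1})+\bar\Pi\T z_{k+1},\\
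\Phi^{-1}(z_k-z_{k+1})+\bar\Pi(s_k-s_{k+1})&\in\partial\cI_{\bar D}^\star(z_{k+1})-\bar\Pi s_{k+1}.
\end{align*}
By \eqref{Alge}, the second and third left-hand sides are $\Gamma^{-1}(y_k-y_{k+1})$ and $(\Sigma\Lambda)^{-1}(u_k-u_{k+1})$. Hence
\begin{equation}\label{res}
\cR(\psi_k-\psi_{k+1})+\tilde\zeta_k\in\cT\tilde\psi_k.
\end{equation}
Solving \eqref{Alge} for $\tilde y_k$ and $\tilde u_k$ gives $\tilde\psi_k=\psi_{k+1}+\cJ(\psi_k-\psi_{k+1})$, so \eqref{res} is \eqref{step}. For the last claim, run one exact iteration from $\psi$.
\end{proof}

\section{Proof of Lemma \ref{LemKey}}\label{AppKey}

\begin{proof}
Grouping terms by agent, the choice of $\sigma$ gives $\|Lx\|_\Gamma\le\sigma\|x\|_{\Psi^{-1}}$ and $\|\bar\Pi s\|_\Phi\le\sigma\|s\|_{\Upsilon^{-1}}$. By the Cauchy--Schwarz inequality,
\[
2|\langle Lx,y\rangle|\le\sigma\big(\|x\|_{\Psi^{-1}}^2+\|y\|_{\Gamma^{-1}}^2\big),\qquad
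2|\langle\bar\Pi s,z\rangle|\le\sigma\big(\|s\|_{\Upsilon^{-1}}^2+\|z\|_{\Phi^{-1}}^2\big).
\]
The second bound makes the $(s,z)$-block of $\cR$ positive definite. Thus $\cR\succ0$, and $2\|x\|\le\kappa\nr{\psi}$ for every $\psi$. The first bound, together with $2-2/\gamma_i\le\sigma$, gives for every $\psi$
\begin{equation}\label{Jbound}
2\langle\cR\psi,\cJ\psi\rangle=2\langle Lx,y\rangle+\sum_i\Big(2-\frac2{\gamma_i}\Big)\frac{\|u_i\|^2}{\delta_i\gamma_i}\le\sigma\nr{\psi}^2.
\end{equation}

Now take two steps, and put $d=\Delta-\Delta^+$ and $e=\tilde\zeta-\tilde\zeta'$. Monotonicity of $\cT$ and $\langle e,\cJ d\rangle=0$ yield
\[
0\le2\langle\cR d+e,\Delta^++\cJ d\rangle
=\nr{\Delta}^2-\nr{\Delta^+}^2-\nr{d}^2+2\langle\cR d,\cJ d\rangle+2\langle e,\Delta^+\rangle.
\]
Applying \eqref{Jbound} to $d$, we obtain
\begin{equation}\label{raw}
\nr{\Delta^+}^2+(1-\sigma)\nr{d}^2\le\nr{\Delta}^2+2\langle e,\Delta^+\rangle.
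\end{equation}
Let $t$ be the left-hand side of \eqref{key}. Since $e$ lies in the $x$-block, $2\langle e,\Delta^+\rangle\le\kappa\|e\|\nr{\Delta^+}\le\kappa\|e\|t$. Therefore $t^2\le\nr{\Delta}^2+\kappa\|e\|t$. If $t\le\nr{\Delta}$, there is nothing to prove. Otherwise, division by $t$ gives \eqref{key}.
\end{proof}

\section{Proof of Theorem \ref{Main}}\label{AppMain}

\begin{proof}
Put $d_k=\psi_k-\psi_{k+1}$ and $\tau_k=\kappa\sum_{j\ge k}\|\zeta_j\|$. Since $\|\zeta_j\|\le\sum_i\varepsilon_{i,j}$, the tails $\tau_k$ are finite and tend to zero. We apply \eqref{key} to the step $(\psi_k,\psi_{k+1},\zeta_k)$ and each of three other steps.

\emph{1) The step $(\psi^*,\psi^*,0)$, where $\psi^*\in\cS$.} Such a point exists by Lemma \ref{LemT}. Inequality \eqref{key} contains \eqref{fejer}. Put $V_k=\nr{\psi_k-\psi^*}+\tau_k$. Adding $\tau_{k+1}$ to both sides of \eqref{key} and squaring gives
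\[
V_{k+1}^2+(1-\sigma)\nr{d_k}^2\le V_k^2.
\]
Hence $V_k$ is nonincreasing, $\{\psi_k\}$ is bounded, and $\sum_k\nr{d_k}^2<\infty$.

\emph{2) A step $(\psi_\infty,\psi_\infty^+,0)$, where $\psi_\infty$ is a cluster point of $\{\psi_k\}$.} Such a step exists by Lemma \ref{LemStep}, and \eqref{key} gives
\[
\nr{\psi_{k+1}-\psi_\infty^+}\le\nr{\psi_k-\psi_\infty}+\kappa\|\zeta_k\|.
\]
Along a subsequence with $\psi_k\to\psi_\infty$, this shows that $\psi_{k+1}\to\psi_\infty^+$. Since $d_k\to0$, we get $\psi_\infty^+=\psi_\infty$, that is, $\psi_\infty\in\cS$. For $\psi^*=\psi_\infty$, the nonincreasing sequence $V_k$ tends to zero along the subsequence, and so it tends to zero. Thus $\psi_k\to\psi_\infty$, and Lemma \ref{LemT} completes (i).

\emph{3) The step $(\psi_{k+1},\psi_{k+2},\zeta_{k+1})$.} Now \eqref{key} gives
\[
\nr{d_{k+1}}\le\nr{d_k}+\kappa\|\zeta_k\|+\kappa\|\zeta_{k+1}\|,
\]
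so $U_k=\nr{d_k}+\tau_k+\tau_{k+1}$ is nonincreasing. Under the hypothesis of (ii), $\tau_k=O(\rho_{\max}^k)$, so $\sum_kU_k^2<\infty$ by part 1). Therefore
\begin{equation}\label{olivier}
kU_k^2\le2\sum_{k/2\le j\le k}U_j^2\longrightarrow0.
\end{equation}
Finally, $\nr{d_k}\le U_k$ and $\rho_{\max}^k=o(1/k)$, while \eqref{res} gives $\dist(0,\cT\tilde\psi_k)\le\|\cR d_k\|+\|\zeta_k\|=O(U_k)$. This proves (ii).
\end{proof}

\section{Proof of Proposition \ref{PropPoly}}\label{AppPoly}

\begin{proof}
Put $\nu_k=\cR^{-1}\tilde\zeta_k$ and $r_k=\nr{d_k+\nu_k}^2$. By part 1) of Appendix \ref{AppMain}, $\sum_kr_k<\infty$. For two consecutive iterations, \eqref{raw} reads
\[
\nr{d_{k+1}}^2+(1-\sigma)\nr{d_{k+1}-d_k}^2\le\nr{d_k}^2+2\langle\nu_k-\nu_{k+1},d_{k+1}\rangle_\cR.
\]
It follows that
\begin{align*}
r_{k+1}-r_k&\le\nr{\nu_{k+1}}^2+2\langle\nu_k,d_{k+1}-d_k\rangle_\cR-(1-\sigma)\nr{d_{k+1}-d_k}^2\\
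&\le\nr{\nu_{k+1}}^2+(1-\sigma)^{-1}\nr{\nu_k}^2=:\theta_k.
\end{align*}
The sequence $r_k+\sum_{j\ge k}\theta_j$ is therefore nonincreasing. It is summable because $\sum_j(j+1)\theta_j<\infty$. The argument of \eqref{olivier} gives $r_k=o(1/k)$. By \eqref{res}, $\dist^2(0,\cT\tilde\psi_k)\le\|\cR\|r_k$. Moreover, $\nr{d_k}^2\le2r_k+2\nr{\nu_k}^2$, and $k\nr{\nu_k}^2\to0$ by hypothesis.
\end{proof}

\end{document}
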